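\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Asymptotically optimal windows for the hyperbolic-type point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Demni and Lazag showed that, at each hyperbolic Landau level, the variance of the number of particles in a disc of large normalized area $a$ is equivalent to $C_m^{\nu}a$. We prove that the variance exceeds $C_m^{\nu}a$ for every Borel set of area $a\in(0,\infty)$, and that its infimum over these sets is $C_m^{\nu}(a+1/2)+o(1)$ as $a\to\infty$. Their asymptotics holds along a sequence of sets if and only if, after modifications of negligible relative area, the ratio of perimeter to area tends to the Cheeger constant. Along such sequences we obtain the limiting spectrum, all the cumulants, the large deviations and the exponential rate of the hole probability. The first-order results are proved for all invariant determinantal processes with a non-zero continuous Hermitian kernel on symmetric spaces of non-compact type, of any rank.
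\end{abstract}
\maketitle

\section{Introduction}
The number $N_A$ of particles of a Hermitian determinantal point process in a set $A$ is governed by the spectrum of the kernel restricted to $A$ (\cite{Sos}, \cite{ShiTak}). For the Ginibre-type processes, which are attached to the Euclidean Landau levels, Shirai found that its variance in a large disc is proportional to the perimeter (\cite{Shi}). In the Poincar\'e disc, perimeter and area are comparable. Peres and Vir\'ag computed the variance in a disc for the zeros of the hyperbolic Gaussian analytic function (\cite{PV}). Demni and Lazag then introduced the hyperbolic-type point process, attached to the $m$-th Landau level of a magnetic field of strength $\nu$. Their main theorem states that the variance in the centered disc of radius $r$ is equivalent to $C_m^{\nu}/(1-r^2)$ as $r\to1^-$, for an explicit constant $C_m^{\nu}$ (\cite{DL}).

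This theorem has been followed up in several directions. At the lowest hyperbolic level $m=0$, Fenzl and Lambert used rotation invariance to obtain mod-phi convergence and precise deviations for discs (\cite{FL}). Abreu, Balazs and Jak\v{s}i\'c viewed the hyperbolic-type processes as ensembles of the affine group and gave formulas and bounds for the variance in compact sets (\cite{ABJ}). Bj\"orklund and Byl\'ehn showed that invariant random measures on real hyperbolic spaces are never hyperuniform along balls (\cite{BB}). For homogeneous projection processes on Gromov hyperbolic spaces, Lazag bounded the variance in balls from below by a multiple of the mean, without seeking the best constant (\cite{Laz}). As to the shape of the set, the modulus of the kernel decreases with the distance when $m=0$, so that discs minimize the variance at fixed area by the Riesz rearrangement inequality (\cite{Bae}, see also \cite{NR}). This argument is not available for $m\ge1$, since the kernel then vanishes on $m$ circles.

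Here we consider arbitrary Borel sets and all the levels. Normalize the hyperbolic area $|A|$ so that the disc of radius $r$ has area $r^2/(1-r^2)$. We prove that
\begin{equation*}
\Var(N_A)>C_m^{\nu}|A|\quad\text{if } 0<|A|<\infty,\qquad \inf_{|A|=a}\Var(N_A)=C_m^{\nu}\Big(a+\frac12\Big)+o(1)\quad\text{as } a\to\infty,
\end{equation*}
and that discs realize the infimum up to $o(1)$. We also determine all the sequences of sets for which the theorem of Demni and Lazag remains true. They are the sequences which, up to sets of negligible relative area, approach the Cheeger constant, a condition which involves neither $\nu$ nor $m$. It is equivalent in turn to the convergence of the whole rescaled spectrum to an explicit Laguerre profile. Hence the variance asymptotics alone forces those of all the cumulants, together with a large deviation principle. Apart from the second term and the explicit profile, these results hold for every invariant process with a non-zero continuous Hermitian kernel on a symmetric space of non-compact type. In particular, they give the exact variance asymptotics for balls in any rank. We do not decide whether discs are exact minimizers at finite area when $m\ge1$.

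Our method is to order the points by their height with respect to a point at infinity, which produces an exact trace formula. Singling out an extreme point in a cyclic integral is an idea familiar from Kac's work on Szeg\H{o}'s theorem (\cite{Kac}). For the variance, the argument is a calibration by horoballs, akin to the calibrations of nonlocal perimeters of Cabr\'e and Pagliari (\cite{Cab}, \cite{Pag}). The link between the modular function and the Cheeger constant is known (\cite{PS}), and horoballs also occur in the variance asymptotics of hyperbolic Boolean models (\cite{HLS}).

Section 2 recalls the hyperbolic-type process, interprets $C_m^{\nu}$ by means of horodiscs and finds the second term for discs. Section 3 contains the trace formula and the characterization of the optimal sequences on symmetric spaces. In Section 4 we return to the Landau levels, compute the limiting spectrum and prove the two-term formula for the infimum.

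\section{The hyperbolic-type point process revisited}
Equip the unit disc $\mathbb{D}$ with the metric of curvature $-1$ and with the measure
\begin{equation*}
\mu(dz)=\frac{dz}{\pi(1-|z|^2)^2},
\end{equation*}
which is the Riemannian area divided by $4\pi$. We write $|A|=\mu(A)$ and call \emph{window} a Borel set with $0<|A|<\infty$. The disc $D_r=\{|z|<r\}$ has hyperbolic radius $R$, where $r=\tanh(R/2)$, and $|D_r|=r^2/(1-r^2)=(\cosh R-1)/2$.

\begin{defi}[\cite{DL}]
Let $\nu>1/2$, let $m$ be an integer with $0\le m<\nu-1/2$, and put $\alpha=2(\nu-m)-1$. The hyperbolic-type point process is the determinantal process whose kernel with respect to $\mu$ is
\begin{equation}\label{Ker}
K(z,w)=\alpha\, q^{(\alpha+1)/2}e^{-2i\nu\arg(1-z\overline w)}P_m^{(0,\alpha)}(2q-1),\qquad q=\frac{(1-|z|^2)(1-|w|^2)}{|1-z\overline w|^2},
\end{equation}
where $P_m^{(0,\alpha)}$ is a Jacobi polynomial.
\end{defi}

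In the notation of \cite{DL}, $K(z,w)=\pi(1-|z|^2)^{\nu}(1-|w|^2)^{\nu}G_m^{\nu}(z,w)$. This is the kernel of an orthogonal projection, its modulus depends only on the distance, and $\int|K(z,w)|^2\mu(dw)=K(z,z)=\alpha$. For every window,
\begin{equation}\label{VF}
\Var(N_A)=\alpha|A|-\int_A\int_A|K|^2\,d\mu\,d\mu=\int_A\int_{A^c}|K|^2\,d\mu\,d\mu .
\end{equation}
Since $\arccos(1-2x^2)=2\arcsin x$ on $[0,1]$, the constant of Demni and Lazag is
\begin{equation}\label{Const}
C_m^{\nu}=\frac2\pi\int_{\mathbb{D}}|K(0,w)|^2\arcsin|w|\,\mu(dw).
\end{equation}
Define the height $v(z)=(1-|z|^2)/|1-z|^2$ and the horodiscs $H_z=\{w: v(w)>v(z)\}$. For any Borel set $A$, of finite area or not, put
\begin{equation*}
\mathcal{E}(A)=2\int_A\mu(dz)\int_{H_z\setminus A}|K(z,w)|^2\mu(dw).
\end{equation*}

\begin{pro}\label{pro1}
Every window satisfies
\begin{equation}\label{Excess}
\Var(N_A)=C_m^{\nu}|A|+\mathcal{E}(A).
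\end{equation}
Moreover, as $r\to1^-$,
\begin{equation}\label{Disc}
\Var(N_{D_r})=C_m^{\nu}\Big(|D_r|+\frac12\Big)+o(1)=\frac{C_m^{\nu}}{1-r^2}-\frac{C_m^{\nu}}2+o(1).
\end{equation}
\end{pro}

\begin{proof}
The level sets of $v$ are null, so by symmetry the integral over $A\times A$ in \eqref{VF} is twice the integral over $\{z\in A,\ w\in A\cap H_z\}$. The M\"obius maps fixing $1$ act transitively and multiply $v$ by constants. Hence $\int_{H_z}|K(z,w)|^2\mu(dw)$ does not depend on $z$. The horodisc $H_0=\{|w|^2<\mathrm{Re}\,w\}$ contains a proportion $(\arccos\tau)/\pi$ of the circle $|w|=\tau$, so that
\begin{equation}\label{Horo}
\alpha-2\int_{H_0}|K(0,w)|^2\mu(dw)=\int_{\mathbb{D}}|K(0,w)|^2\Big(1-\frac2\pi\arccos|w|\Big)\mu(dw)=C_m^{\nu}.
\end{equation}
This proves \eqref{Excess}.

For \eqref{Disc}, we start from the formula of \cite{DL} (see also \cite{Laz}, Proposition 3.4):
\begin{equation*}
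\Var(N_{D_r})=\int_{\mathbb{D}}|K(0,w)|^2J_R(t)\,\mu(dw),\qquad \tau=|w|=\tanh(t/2),
\end{equation*}
where $J_R(t)$ is the measure of the difference of two discs of radius $R$ whose centers are at distance $t$. For $t<2R$, consider the right triangle formed by one center, the midpoint of the centers and an intersection point of the two circles. Its angles $\theta$ at the center and $\psi$ at the intersection point satisfy $\cos\theta=\tau/\tanh R$ and $\sin\psi=\sinh(t/2)/\sinh R$. A quarter of the intersection of the discs is a sector with this triangle removed, and has Riemannian area $\theta(\cosh R-1)-(\pi/2-\theta-\psi)$. It follows that
\begin{equation*}
\pi J_R(t)-\cosh R\,\arcsin\tau=\cosh R\Big(\arcsin\frac{\tau}{\tanh R}-\arcsin\tau\Big)-\arcsin\frac{\sinh(t/2)}{\sinh R}.
\end{equation*}
The formula persists for $t\ge2R$ if we set $\arcsin x=\pi/2$ for $x\ge1$. The first term on the right is non-negative and is largest at $\tau=\tanh R$, where it equals $\cosh R\,\arcsin(1/\cosh R)\le\pi/2$. Thus the right-hand side is bounded by $\pi/2$ in absolute value. It tends to $0$ for fixed $t$, because $\cosh R\,(\coth R-1)\to0$. Dominated convergence gives $\Var(N_{D_r})=\frac12C_m^{\nu}\cosh R+o(1)$, which is \eqref{Disc}.
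\end{proof}

\section{Optimal windows on symmetric spaces}
Let $X$ be a Riemannian symmetric space of non-compact type and of dimension $d$. We use the following standard facts (see \cite{Hel}, Chapter I, \S5, for the integral formulas). The Iwasawa group $S=\mathsf{N}\exp(\mathfrak{a})$ acts simply transitively by isometries, and its exponential map is onto. We identify $X$ with $S$ and denote the identity by $o$. The metric is then left-invariant. Let $\mu$ be a fixed positive multiple of the Riemannian volume, and $\Per$ the same multiple of the boundary area. Windows and $|A|$ are defined as before. The right translations $\mathcal{R}_wf(z)=f(zw)$ satisfy $\mathcal{R}_w\mathcal{R}_{w'}=\mathcal{R}_{ww'}$ and
\begin{equation}\label{Mod}
\int\mathcal{R}_wf\,d\mu=v(w)\int f\,d\mu,\qquad \int f(w^{-1})\,\mu(dw)=\int fv\,d\mu .
\end{equation}
Here $v$ is the homomorphism $v(\mathsf{n}\exp Y)=e^{2\rho(Y)}$, and $2\rho=\sum_{\beta>0}m_{\beta}\beta$ is the sum of the positive roots with their multiplicities. The horoball $H=\{v>1\}$ has infinite measure, and the level sets of $v$ are null.

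Put $h=2|\rho|=|\nabla\log v|$ and choose an orthonormal frame $Z_1,\dots,Z_d$ of left-invariant vector fields with $Z_1=h^{-1}\nabla\log v$. The flow of a left-invariant field $Z$ is the right multiplication by $\exp(sZ)$, and $v(\exp sZ)=e^{sh\langle Z,Z_1\rangle}$. Differentiating \eqref{Mod}, we get
\begin{equation}\label{Div}
\int(|\nabla f|-Z_1f)\,d\mu=\int|\nabla f|\,d\mu-h\int f\,d\mu,\qquad f\in C_c^{\infty}(X,\mathbb{R}).
\end{equation}
If $B$ is a bounded open set with smooth boundary, then $\mathbf{1}_B$ is an $L^1$ limit of such functions with $\int|\nabla f|\,d\mu\to\Per(B)$. Hence $\Per(B)\ge h|B|$.

\begin{defi}
A sequence of windows $(A_n)$ is a Cheeger sequence if there are bounded open sets $B_n$ with smooth boundary such that $|A_n\triangle B_n|=o(|A_n|)$ and $\Per(B_n)/|B_n|\to h$.
\end{defi}

Balls whose radii tend to infinity form a Cheeger sequence, so $h$ is the Cheeger constant of $X$. Indeed, if $k$ is the rank, the measure of the ball $B(R)$ is a constant times
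\begin{equation*}
R^k\int_{Y\in\mathfrak{a}^+,\,|Y|<1}\ \prod_{\beta>0}\sinh(R\beta(Y))^{m_{\beta}}\,dY.
\end{equation*}
Taking the logarithmic derivative and using $x\coth x\le1+x$, we obtain
\begin{equation}\label{Ball}
h\le\frac{\Per(B(R))}{|B(R)|}\le h+\frac dR .
\end{equation}

\begin{defi}
An invariant kernel on $X$ is a continuous function $K\not\equiv0$ on $X\times X$ which is the kernel of a self-adjoint operator $0\le K\le1$ on $L^2(\mu)$, and such that for each $g\in S$ there is a continuous function $c_g$ of modulus one with $K(gz,gw)=c_g(z)\overline{c_g(w)}K(z,w)$.
\end{defi}

Fix such a kernel, consider its determinantal process and put $\alpha=K(o,o)>0$. As $K$ is positive definite, we may write $K(z,w)=\langle k_w,k_z\rangle$, where the vectors $k_z$ depend continuously on $z$ and span a dense subspace of a Hilbert space. For a Borel set $B$, define $T_B$ on this space by
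\begin{equation*}
\langle T_Bf,f\rangle=\int_B|\langle f,k_z\rangle|^2\mu(dz).
\end{equation*}
If $A$ is a window, the map $V:f\mapsto\mathbf{1}_A\langle f,k_{\cdot}\rangle$ is Hilbert--Schmidt, with $V^*V=T_A$ and $VV^*=\mathbf{1}_AK\mathbf{1}_A$. Hence $\tr T_A=\alpha|A|$, and by exhaustion $0\le T_B\le1$ for every $B$. The formula $U_gk_z=c_g(z)k_{gz}$ defines a unitary operator, and $U_gT_BU_g^*=T_{gB}$. We also have
\begin{equation}\label{Det}
\mathbb{E}\,e^{sN_A}=\det\big(1+(e^s-1)T_A\big),\qquad \Var(N_A)=\tr(T_A-T_A^2).
\end{equation}
These formulas are standard for bounded $A$ (\cite{Sos}, \cite{ShiTak}), and extend to all windows because $T_{A\cap B(R)}\to T_A$ in trace norm.

Let $\lambda_1(A)\ge\lambda_2(A)\ge\dots$ be the eigenvalues of $T_A$, and set
\begin{equation*}
\omega_A(t)=\frac{\#\{j:\lambda_j(A)>t\}}{|A|},\quad 0<t<1,\qquad\quad C=\alpha-2\int_H|K(o,w)|^2\mu(dw).
\end{equation*}
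Finally, let $\sigma$ be the spectral measure of $T_H$ at the vector $k_o$. It is a measure of mass $\alpha$ on $[0,1]$, and $C=\int(1-2t)\,\sigma(dt)$. The identity \eqref{Excess} is the quadratic case of the following trace formula.

\begin{pro}\label{pro2}
For every window $A$ and every $\varphi\in C^1[0,1]$ with $\varphi(0)=0$,
\begin{equation}\label{Trace}
\tr\varphi(T_A)=|A|\int_0^1\varphi'(t)\,\omega_A(t)\,dt=\int_A\big\langle\varphi'(T_{H\cap z^{-1}A})k_o,k_o\big\rangle\,\mu(dz).
\end{equation}
\end{pro}

We postpone its proof until after the statement of the general theorem.

\begin{teo}\label{teo1}
Let $K$ be an invariant kernel on a symmetric space of non-compact type. Then $C>0$, the measure $\sigma$ has a non-increasing density $\omega$, and
\begin{equation*}
\Var(N_A)>C|A|
\end{equation*}
for every window $A$. For a sequence of windows $(A_n)$, the following are equivalent:
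\begin{itemize}
\item[(a)] $\Var(N_{A_n})\sim C|A_n|$;
\item[(b)] $(A_n)$ is a Cheeger sequence;
\item[(c)] $\omega_{A_n}\to\omega$ in $L^1(0,1)$.
\end{itemize}
They imply that $|A_n|\to\infty$, and they hold for balls whose radii tend to infinity.
\end{teo}

\begin{proof}[Proof of Proposition \ref{pro2}]
The first equality follows from Fubini's theorem. All three members are bounded by $\alpha|A|\,\|\varphi'\|_{\infty}$, so it is enough to treat $\varphi(t)=t^p$ for $p\ge1$. We have
\begin{equation*}
\tr T_A^p=\int_{A^p}K(z_1,z_2)K(z_2,z_3)\cdots K(z_p,z_1)\,\mu(dz_1)\cdots\mu(dz_p).
\end{equation*}
The integrand is bounded and invariant under cyclic permutations, and the heights $v(z_j)$ are almost everywhere distinct. We may therefore restrict the integral to the region where $z_1$ is the lowest point, and multiply by $p$. In this region the other points range over $A\cap z_1H$, whence
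\begin{equation*}
\tr T_A^p=p\int_A\langle T_{A\cap zH}^{p-1}k_z,k_z\rangle\,\mu(dz).
\end{equation*}
Conjugating by $U_z$ gives \eqref{Trace}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo1}]
Since $|K(o,w^{-1})|=|K(o,w)|$, formula \eqref{Mod} yields
\begin{equation*}
\alpha\ge\langle T_Xk_o,k_o\rangle=\int_H(1+v(w))|K(o,w)|^2\mu(dw).
\end{equation*}
Thus $C\ge\int_H(v(w)-1)|K(o,w)|^2\mu(dw)>0$. Next, introduce
\begin{equation*}
\delta_A(w)=\frac{|\{z\in A: zw\notin A\}|}{|A|}=\frac{\|(\mathbf{1}_A-\mathcal{R}_w\mathbf{1}_A)_+\|_1}{|A|}\in[0,1].
\end{equation*}
Formula \eqref{Trace} with $\varphi(t)=t-t^2$ reads
\begin{equation}\label{Defect}
\frac{\Var(N_A)}{|A|}=C+2\int_H\delta_A(w)|K(o,w)|^2\mu(dw)\ge C.
\end{equation}
We shall also use the following direct consequences of \eqref{Mod}:
\begin{gather}
\delta_A(ww')\le\delta_A(w)+v(w)\delta_A(w'),\qquad v(w)\delta_A(w^{-1})=v(w)-1+\delta_A(w),\label{Sub}\\
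\big|\,|A|\delta_A(w)-|B|\delta_B(w)\big|\le(1+v(w))\,|A\triangle B|.\label{Pert}
\end{gather}
Write $\delta_n=\delta_{A_n}$.

\medskip
\emph{Step 1: condition (b) implies}
\begin{equation}\label{D}
\delta_n(w)\to0\quad\text{for every } w\in H.
\end{equation}
Let $w=\exp Z\in H$, so that $\langle Z,Z_1\rangle>0$. On the unit sphere of the Lie algebra, the negative part $\langle\xi,Z\rangle_-$ vanishes near $\xi=Z_1$. By homogeneity, there is a constant $c_Z$ such that $\langle\xi,Z\rangle_-\le c_Z(|\xi|-\langle\xi,Z_1\rangle)$ for all $\xi$. For real $f\in C_c^{\infty}(X)$, it follows that
\begin{equation*}
\|(f-\mathcal{R}_wf)_+\|_1\le\int_0^1\|\mathcal{R}_{\exp sZ}(Zf)_-\|_1\,ds\le c_Z\,v(w)\int(|\nabla f|-Z_1f)\,d\mu .
\end{equation*}
Using \eqref{Div} and letting $f$ tend to $\mathbf{1}_{B_n}$, we get $\delta_{B_n}(w)\le c_Zv(w)(\Per(B_n)/|B_n|-h)$. Together with \eqref{Pert}, this proves \eqref{D}.

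Moreover, \eqref{D} forces $|A_n|\to\infty$. Indeed, if $U\subset H$ has finite measure, the mean of $|zU\setminus A_n|$ over $z\in A_n$ is $\int_U\delta_n\,d\mu\to0$. Hence $\liminf|A_n|\ge|U|$, which is arbitrarily large.

\medskip
\emph{Step 2: \eqref{D} implies (c), and (c) implies (a).}
For $z\in A_n$, put $T=T_H$, $T'=T_{H\cap z^{-1}A_n}$ and $Q=T-T'=T_{H\setminus z^{-1}A_n}$. Then $T^p-T'^p=\sum_{j=0}^{p-1}T'^{\,p-1-j}QT^j$. Since $0\le Q\le1$,
\begin{equation*}
\|QT^jk_o\|^2\le\langle QT^jk_o,T^jk_o\rangle=\int_H\mathbf{1}_{\{zw\notin A_n\}}|\langle T^jk_o,k_w\rangle|^2\mu(dw).
\end{equation*}
Average over $z\in A_n$. By \eqref{Trace} and the Cauchy--Schwarz inequality,
\begin{equation*}
\Big|\int_0^1t^p\omega_{A_n}(t)\,dt-\int t^p\sigma(dt)\Big|\le\sqrt{\alpha}\sum_{j=0}^{p-1}\Big(\int_H\delta_n(w)|\langle T^jk_o,k_w\rangle|^2\mu(dw)\Big)^{1/2}.
\end{equation*}
The functions $w\mapsto|\langle T^jk_o,k_w\rangle|^2$ are integrable because $T_X\le1$, so the right-hand side tends to $0$. Thus $\omega_{A_n}(t)\,dt\to\sigma$ weakly on $[0,1]$.

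The functions $\omega_{A_n}$ are non-increasing with integral $\alpha$, hence bounded by $\alpha/t$. By Helly's theorem, every subsequence has a further subsequence converging pointwise to a non-increasing function $\omega$, and dominated convergence shows that $\sigma=\omega(t)\,dt$ on $(0,1]$. There is no atom at $0$: if $T_Hf=0$, the continuous function $\langle f,k_w\rangle$ vanishes on $H$, hence at $o$. Therefore $\sigma=\omega(t)\,dt$ and $\int\omega=\alpha$, and Scheff\'e's lemma gives (c). Since Cheeger sequences exist, this also proves the assertion on $\sigma$. Integrating against $1-2t$ shows that (c) implies (a).

\medskip
\emph{Step 3: condition (a) implies (b).}
Let $W=W^{-1}$ be a bounded open neighborhood of $o$ on which $|K(o,\cdot)|\ge\alpha/2$. By \eqref{Defect}, $\delta_n\to0$ in $L^1(W\cap H)$. This is the only information we use. By \eqref{Pert} it survives the removal from $A_n$ of a set of measure $o(|A_n|)$, so we may assume that each $A_n$ is bounded. We claim that
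\begin{equation}\label{Local}
\delta_n(g)\to0\quad\text{for every } g\in W\text{ with } v(g)\ge1.
\end{equation}
If $v(g)>1$, the set of $w$ such that $w$ and $w^{-1}g$ both lie in $W\cap H$ is open, and contains the points of $H$ close to $o$. Average the inequality $\delta_n(g)\le\delta_n(w)+v(w)\delta_n(w^{-1}g)$ over a compact subset of positive measure. Both terms tend to $0$, since $w\mapsto w^{-1}g$ is a diffeomorphism. If $v(g)=1$, take $w\in H$ so close to $o$ that $w,gw\in W$. By \eqref{Sub},
\begin{equation*}
\delta_n(g)\le\delta_n(gw)+v(w)\delta_n(w^{-1})=\delta_n(gw)+\delta_n(w)+v(w)-1.
\end{equation*}
Letting $n\to\infty$ and then $w\to o$ proves \eqref{Local}. From \eqref{Local} and the second relation in \eqref{Sub}, we deduce that for all $w\in W$,
\begin{equation}\label{Near}
\frac{\|\mathcal{R}_w\mathbf{1}_{A_n}-\mathbf{1}_{A_n}\|_1}{|A_n|}=v(w)-1+2\delta_n(w)\longrightarrow|v(w)-1|.
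\end{equation}

Fix $\varepsilon>0$ and a smooth $\eta\ge0$ with $\int\eta\,d\mu=1$, compactly supported in $W\cap\{|v-1|<\varepsilon\}$. The function
\begin{equation*}
f_n(z)=\int\eta(w)\mathbf{1}_{A_n}(zw)\,\mu(dw)=\int_{A_n}\eta(z^{-1}w)\,\mu(dw)
\end{equation*}
is smooth, has compact support and takes values in $[0,1]$. By \eqref{Near}, $\|f_n-\mathbf{1}_{A_n}\|_1\le(\varepsilon+o(1))|A_n|$.

Let $Z$ be one of $Z_1,\pm Z_2,\dots,\pm Z_d$, and put $g_s=\exp(sZ)$. For small $s>0$ and all $w$ in the support of $\eta$, the point $w^{-1}g_sw$ lies in $W$ and has height $v(g_s)\ge1$. Hence, by \eqref{Local},
\begin{equation*}
\|(f_n-\mathcal{R}_{g_s}f_n)_+\|_1\le|A_n|\int\eta(w)v(w)\,\delta_n(w^{-1}g_sw)\,\mu(dw)=o(|A_n|).
\end{equation*}
The function $Z^2f_n$ is given by the same formula as $f_n$, with $\eta$ replaced by a fixed smooth function of compact support. So $\|Z^2f_n\|_1=O(|A_n|)$, and Taylor's formula gives $\|\mathcal{R}_{g_s}f_n-f_n-sZf_n\|_1\le cs^2|A_n|$, with $c$ independent of $n$ and of $s\le1$. It follows that $\limsup\|(Zf_n)_-\|_1/|A_n|\le cs$ for all small $s$, that is, $\|(Zf_n)_-\|_1=o(|A_n|)$.

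Now $|\nabla f_n|-Z_1f_n\le2(Z_1f_n)_-+\sum_{j\ge2}|Z_jf_n|$. By \eqref{Div} and the coarea formula,
\begin{equation*}
\int_0^1\big(\Per(\{f_n>t\})-h\,|\{f_n>t\}|\big)\,dt=o(|A_n|).
\end{equation*}
The integrand is non-negative at regular values of $f_n$, which have full measure by Sard's theorem. We can thus choose a regular value $t_n\in(1/3,2/3)$ for which $B_n=\{f_n>t_n\}$ satisfies $\Per(B_n)-h|B_n|=o(|A_n|)$. Besides,
\begin{equation*}
|A_n\triangle B_n|\le3\|f_n-\mathbf{1}_{A_n}\|_1\le(3\varepsilon+o(1))|A_n|.
\end{equation*}
Letting $\varepsilon$ tend to $0$ slowly enough with $n$, we obtain (b).

Finally, if equality held in \eqref{Defect} for a window $A$, the constant sequence $A_n=A$ would satisfy (a), hence (b), contradicting $|A_n|\to\infty$. The statement on balls follows from \eqref{Ball}.
\end{proof}

The same windows are asymptotically optimal for other statistics. For $s\in[-\infty,\infty)$, put
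\begin{equation*}
\Lambda(s)=\int_0^1\frac{e^s-1}{1+(e^s-1)t}\,\omega(t)\,dt,\qquad \Sigma=\int_0^1\log\Big(\frac{1-t}{t}\Big)\,\omega(t)\,dt,
\end{equation*}
where $\Lambda(-\infty)$ and $\Sigma$ may be infinite. For $s=-\infty$ we read $\mathbb{E}\,e^{sN_A}$ as the hole probability $\mathbb{P}(N_A=0)$. The entanglement entropy is $\Ent(A)=-\tr[T_A\log T_A+(1-T_A)\log(1-T_A)]$.

\begin{cor}\label{cor1}
Under the assumptions of Theorem \ref{teo1}, for every window $A$ and every $s\in[-\infty,\infty)$,
\begin{equation*}
\log\mathbb{E}\,e^{sN_A}\ge\Lambda(s)|A|,\qquad \Ent(A)\ge\Sigma\,|A|.
\end{equation*}
Along any Cheeger sequence, $|A_n|^{-1}\log\mathbb{E}\,e^{sN_{A_n}}\to\Lambda(s)$, and the $p$-th cumulant of $N_{A_n}$ is $\Lambda^{(p)}(0)|A_n|+o(|A_n|)$. Moreover $N_{A_n}/|A_n|$ satisfies a large deviation principle with speed $|A_n|$, whose rate function is the Legendre transform of $\Lambda$. If $K$ is smooth, then $\Ent(B(R))/|B(R)|\to\Sigma<\infty$ as $R\to\infty$.
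\end{cor}

\begin{proof}
If $-\varphi'$ is operator monotone on $[0,1]$, then \eqref{Trace} and $T_{H\cap z^{-1}A}\le T_H$ give
\begin{equation}\label{Mono}
\int_0^1\varphi'\,\omega_A\,dt\ge\int_0^1\varphi'\,\omega\,dt .
\end{equation}
(This class of functions is the one used in \cite{AHP} for strong subadditivity.) For real $s$, take $\varphi(t)=\log(1+(e^s-1)t)$. By \eqref{Det}, we get the first inequality, and (c) gives the limit. The inequality for $s=-\infty$ follows by monotone convergence. The matching upper bound along a Cheeger sequence follows from $\mathbb{P}(N_A=0)\le\mathbb{E}\,e^{sN_A}$, by letting $n\to\infty$ and then $s\to-\infty$. The $p$-th cumulant is the trace of the polynomial $\partial_s^p\log(1+(e^s-1)t)|_{s=0}$ evaluated at $T_A$, so (c) applies to it as well. As $\Lambda$ is finite and differentiable on $\mathbb{R}$, the large deviation principle is given by the G\"artner--Ellis theorem.

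For the entropy, use \eqref{Mono} with $\varphi'(t)=\log(1-t+\varepsilon)-\log(t+\varepsilon)$ and let $\varepsilon\downarrow0$. The convergence is monotone on $(0,1/2)$ and dominated on $(1/2,1)$. If $K$ is smooth, the eigenvalues of $T_{B(1)}$ decay faster than any power, so $\tr T_{B(1)}^{1/2}<\infty$. By \eqref{Ball} and a packing argument, $B(R)$ is covered by $O(|B(R)|)$ unit balls. Since $T\mapsto\tr T^{1/2}$ is increasing and subadditive on positive operators, we get $\omega_{B(R)}(t)\le c\,t^{-1/2}$ for $R\ge1$. This bound and (c) give the last assertion.
\end{proof}

\section{The hyperbolic Landau levels: limiting spectrum and second term}
We return to the kernel \eqref{Ker} and transport it to the upper half-plane by $z\mapsto i(1+z)/(1-z)$. From now on $z=x+iy$, the base point is $o=i$, and
\begin{equation*}
\mu(dz)=\frac{dx\,dy}{4\pi y^2},\qquad v(z)=y,\qquad h=1.
\end{equation*}
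The group $S$ is the affine group. We write its law as $z\cdot w=x+yw$, and $z^{-1}$ denotes the group inverse. If $z$ and $z'=x'+iy'$ come from $\zeta,\zeta'\in\mathbb{D}$, then
\begin{equation*}
b:=\frac{z-\overline{z'}}{2i}=\frac{1-\zeta\overline{\zeta'}}{(1-\zeta)(1-\overline{\zeta'})},\qquad q=\frac{yy'}{|b|^2}.
\end{equation*}
After conjugation by the function $e^{2i\nu\arg(1-\zeta)}$, which does not change the process, the kernel becomes
\begin{equation}\label{Half}
K(z,z')=\alpha\,q^{(\alpha+1)/2}e^{-2i\nu\arg b}P_m^{(0,\alpha)}(2q-1).
\end{equation}
It is smooth and invariant under $S$. Therefore Section 3 applies, and $C=C_m^{\nu}$ by \eqref{Horo}. With $L_m^{(\alpha)}$ the Laguerre polynomial, put
\begin{equation*}
F(x)=\frac{\alpha\,m!}{\Gamma(m+\alpha+1)}\int_x^{\infty}t^{\alpha-1}e^{-t}L_m^{(\alpha)}(t)^2\,dt .
\end{equation*}
The identity $L_m^{(\alpha)}=\sum_{j\le m}L_j^{(\alpha-1)}$ and orthogonality give $F(0)=1$. So $F$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$.

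\begin{teo}\label{teo2}
Consider the hyperbolic-type point process with $\nu>1/2$ and $0\le m<\nu-1/2$.
\begin{itemize}
\item[(i)] Every window satisfies $\Var(N_A)>C_m^{\nu}|A|$. The asymptotics $\Var(N_{A_n})\sim C_m^{\nu}|A_n|$ holds if and only if $(A_n)$ is a Cheeger sequence, and if and only if
\begin{equation*}
\int_0^{\infty}\big|\lambda_{\lceil x|A_n|\rceil}(A_n)-F(x)\big|\,dx\longrightarrow0.
\end{equation*}
The density $\omega$ is the inverse function of $F$, so that
\begin{equation*}
C_m^{\nu}=\int_0^{\infty}F(1-F)\,dx,\qquad \Lambda(s)=\int_0^{\infty}\log\big(1+(e^s-1)F\big)\,dx .
\end{equation*}
\item[(ii)] As $a\to\infty$,
\begin{equation*}
\inf_{|A|=a}\Var(N_A)=C_m^{\nu}\Big(a+\frac12\Big)+o(1),
\end{equation*}
where the infimum is over all Borel sets of area $a$. Discs realize it up to $o(1)$.
\end{itemize}
\end{teo}

\begin{proof}[Proof of (i)]
We use the description of the Landau levels by Laguerre wavelets (\cite{Mou}, \cite{ABJ}), which we check in our normalization. In $L^2(0,\infty)$, set
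\begin{equation*}
k_z(t)=\sqrt y\,\ell(yt)e^{-ixt/2},\qquad \ell(t)=\Big(\frac{\alpha\,m!}{\Gamma(m+\alpha+1)}\Big)^{1/2}t^{\alpha/2}e^{-t/2}L_m^{(\alpha)}(t).
\end{equation*}
Put $p=1-y/b$ and $p'=1-y'/b$. For small $s,s'$, the generating function of the Laguerre polynomials gives
\begin{equation*}
\sum_{j,l\ge0}s^js'^{\,l}\int_0^{\infty}t^{\alpha}e^{-bt}L_j^{(\alpha)}(yt)L_l^{(\alpha)}(y't)\,dt=\frac{\Gamma(\alpha+1)}{b^{\alpha+1}}\Big[(1-ps)(1-p's')-\frac{yy'}{b^2}ss'\Big]^{-\alpha-1}.
\end{equation*}
Since $y+y'=b+\overline b$, we have $yy'/b^2=q\,\overline b/b$ and $pp'=(q-1)\overline b/b$. The coefficient of $(ss')^m$ is therefore
\begin{equation*}
\frac{\Gamma(m+\alpha+1)}{m!\,b^{\alpha+1}}\Big(\frac{\overline b}{b}\Big)^m\sum_{j=0}^m\binom mj\binom{m+\alpha}{m-j}q^j(q-1)^{m-j}.
\end{equation*}
The sum is $P_m^{(0,\alpha)}(2q-1)$, and $\alpha+1+2m=2\nu$. Hence $\langle k_{z'},k_z\rangle$ is the kernel \eqref{Half}.

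By Plancherel's theorem in the variable $x$,
\begin{equation*}
\int_H|\langle f,k_z\rangle|^2\mu(dz)=\int_0^{\infty}|f(t)|^2\int_1^{\infty}\ell(yt)^2\,\frac{dy}{y}\,dt=\int_0^{\infty}F(t)|f(t)|^2\,dt .
\end{equation*}
So the $k_z$ span a dense subspace, and $T_H$ is the multiplication by $F$. Since $k_o=\ell$ and $\ell(t)^2=-tF'(t)$, we obtain for continuous $\psi$
\begin{equation*}
\int\psi\,d\sigma=-\int_0^{\infty}\psi(F(t))\,tF'(t)\,dt=\int_0^1\psi(\lambda)F^{-1}(\lambda)\,d\lambda .
\end{equation*}
Thus $\omega=F^{-1}$. Finally, $\|\omega_A-\omega\|_1$ is the area of the symmetric difference of the subgraphs of $x\mapsto\lambda_{\lceil x|A|\rceil}(A)$ and of $F$, that is, the $L^1$ distance between these two functions. All the assertions now follow from Theorem \ref{teo1} and Fubini's theorem.
\end{proof}

\begin{proof}[Proof of (ii)]
In view of Proposition \ref{pro1}, it remains to show that if $|A_n|\to\infty$ and $\mathcal{E}(A_n)$ has a finite limit, then this limit is at least $C_m^{\nu}/2$. The idea is that $A_n$ looks like a horodisc near a well-chosen point, and that the excess $\mathcal{E}(A_n)$ may be computed from any point at infinity, in particular from one which is not the center of that horodisc.

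\medskip
\emph{Step 1: local convergence to a horodisc.}
The sequence satisfies (a), hence (b) and \eqref{D}. Fix $\varepsilon\in(0,1)$, put $g=(1-\varepsilon)i$ and $Y_n=\{z\in A_n: z\cdot g\notin A_n\}$. By \eqref{Mod}, $|Y_n|\ge\varepsilon|A_n|$. Furthermore,
\begin{align*}
|\{z\in Y_n: z\cdot w\notin A_n\}|&\le\delta_n(w)|A_n|=o(|A_n|)&&\text{if } v(w)>1,\\
|\{z\in Y_n: z\cdot w\in A_n\}|&\le v(w)\,\delta_n(w^{-1}\cdot g)|A_n|=o(|A_n|)&&\text{if } v(w)<1-\varepsilon .
\end{align*}
Integrating over $w$ in a compact set $U$ gives
\begin{equation*}
\limsup_{n\to\infty}\frac1{|Y_n|}\int_{Y_n}\big|\big((z^{-1}\cdot A_n)\triangle H\big)\cap U\big|\,\mu(dz)\le|U\cap\{1-\varepsilon\le v\le1\}|.
\end{equation*}
The right-hand side tends to $0$ with $\varepsilon$. By a diagonal argument, there are points $z_n$ such that, along a subsequence, the indicator of $z_n^{-1}\cdot A_n$ tends to that of $H$ almost everywhere.

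Let $\iota$ be the isometric involution $z\mapsto-1/z$. By \eqref{VF} and \eqref{Excess}, the restriction of $\mathcal{E}$ to windows is invariant under all isometries. Fatou's lemma therefore yields
\begin{equation*}
\lim\mathcal{E}(A_n)=\lim\mathcal{E}\big(\iota(z_n^{-1}\cdot A_n)\big)\ge\mathcal{E}(\iota H).
\end{equation*}

\emph{Step 2: $\mathcal{E}(\iota H)=C_m^{\nu}/2$.}
Applying $\iota$ to both variables, we see that $\mathcal{E}(\iota H)$ is twice the integral of $|K(z,z')|^2$ over the pairs with $z\in H$, $z'\notin H$ and $v(\iota z')>v(\iota z)$. Write $z=y(s+i)$ and $z'=z\cdot w=y(s+w)$, with $w=u+iv$. Then $\mu(dz)=ds\,dy/(4\pi y)$, and the conditions become
\begin{equation*}
1<y\le1/v,\qquad (1-v)s^2+2us+u^2+v^2-v<0.
\end{equation*}
Let $t$ be the distance from $i$ to $w$ and $\xi=\sinh(t/2)$, so that $|w-i|=2\xi\sqrt v$. For $v<1$, the second condition defines an interval of length $2\sqrt v\,|w-i|/(1-v)=4\xi v/(1-v)$. Consequently,
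\begin{equation*}
\mathcal{E}(\iota H)=\int|K(i,w)|^2\,\Phi(w)\,\mu(dw),\qquad \Phi(w)=\frac{2\xi}{\pi}\,\frac{v\log(1/v)}{1-v}\,\mathbf{1}_{\{v<1\}}.
\end{equation*}
On the circle of center $i$ and radius $t$, we have $1/v=\cosh t-\sinh t\cos\theta$, where $\theta$ is the polar angle. Putting $v=e^{-\gamma}$, the uniform probability on this circle becomes
\begin{equation*}
\frac{e^{\gamma/2}\,d\gamma}{2\pi\sqrt{\xi^2-\sinh^2(\gamma/2)}},\qquad -t<\gamma<t.
\end{equation*}
With the substitution $\sinh(\gamma/2)=\xi\sin\psi$, the mean of $\Phi$ on the circle is
\begin{equation*}
\frac{\xi}{2\pi^2}\int_0^t\frac{\gamma\,d\gamma}{\sinh(\gamma/2)\sqrt{\xi^2-\sinh^2(\gamma/2)}}=\frac2{\pi^2}\int_0^{\pi/2}\frac{\arsinh(\xi\sin\psi)}{\sin\psi\sqrt{1+\xi^2\sin^2\psi}}\,d\psi=\frac{\arctan\xi}{\pi}.
\end{equation*}
For $\xi<1$, the last equality follows from
\begin{equation*}
\frac{\arsinh x}{\sqrt{1+x^2}}=\sum_{j\ge0}(-1)^j\frac{(2j)!!}{(2j+1)!!}\,x^{2j+1},\qquad \int_0^{\pi/2}\sin^{2j}\psi\,d\psi=\frac\pi2\,\frac{(2j-1)!!}{(2j)!!},
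\end{equation*}
and it extends to all $\xi>0$ by real analyticity. Since $\arctan\xi=\arcsin(\tanh(t/2))$ and $|K(i,\cdot)|$ is radial, comparison with \eqref{Const} gives $\mathcal{E}(\iota H)=C_m^{\nu}/2$.
\end{proof}

\begin{rem}
Cheeger sequences need not be close to discs. For any smooth periodic function $u$, the domain given in geodesic polar coordinates by $t<R+u(\theta)$ has Riemannian area $\int(\cosh(R+u)-1)\,d\theta$ and boundary length $\int(\sinh^2(R+u)+u'^2)^{1/2}\,d\theta$, and their ratio tends to $1$ as $R\to\infty$. Finite unions of discs with disjoint closures, whose smallest radius tends to infinity, are another example.
\end{rem}

\begin{rem}
For $\nu=2$ and $m=1$, we have $F(x)=e^{-x}(1-x+x^2/2)$, and both \eqref{Const} and Theorem \ref{teo2} give $C_1^2=11/16$. For $\nu=1$ and $m=0$, we have $F(x)=e^{-x}$, so that $C_0^1=1/2$ and $\Lambda(-\infty)=-\pi^2/6$. In this case \eqref{Disc} agrees with the exact value $r^2/(1-r^4)$ found in \cite{PV}.
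\end{rem}

\begin{thebibliography}{99}
\bibitem{ABJ} L. D. Abreu, P. Balazs, S. Jak\v{s}i\'c. The affine ensemble: determinantal point processes associated with the $ax+b$ group. \emph{J. Math. Soc. Japan} 75 (2023). arXiv:2210.08214.
\bibitem{AHP} K. Audenaert, F. Hiai, D. Petz. Strongly subadditive functions. \emph{Acta Math. Hungar.} 128 (2010).
\bibitem{Bae} A. Baernstein II. \emph{Symmetrization in Analysis}. Cambridge University Press, 2019.
\bibitem{BB} M. Bj\"orklund, M. Byl\'ehn. Hyperuniformity of random measures on Euclidean and hyperbolic spaces. \emph{Math. Ann.} 394 (2026), Article 46.
\bibitem{Cab} X. Cabr\'e. Calibrations and null-Lagrangians for nonlocal perimeters and an application to the viscosity theory. \emph{Ann. Mat. Pura Appl.} 199 (2020).
\bibitem{DL} N. Demni, P. Lazag. The hyperbolic-type point process. \emph{J. Math. Soc. Japan} 71 (2019), 1137--1152.
\bibitem{FL} M. Fenzl, G. Lambert. Precise deviations for disk counting statistics of invariant determinantal processes. \emph{Int. Math. Res. Not.} (2022). arXiv:2003.07776.
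\bibitem{Hel} S. Helgason. \emph{Groups and Geometric Analysis}. Academic Press, 1984.
\bibitem{HLS} D. Hug, G. Last, M. Schulte. Boolean models in hyperbolic space. arXiv:2408.03890.
\bibitem{Kac} M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. \emph{Duke Math. J.} 21 (1954), 501--509.
\bibitem{Laz} P. Lazag. Number variance for homogeneous determinantal processes on hyperbolic spaces. arXiv:2503.19197.
\bibitem{Mou} Z. Mouayn. Characterization of hyperbolic Landau states by coherent state transforms. \emph{J. Phys. A} 36 (2003).
\bibitem{NR} F. Nicola, F. Riccardi. The quantitative isoperimetric inequality for the Hilbert--Schmidt norm of localization operators. arXiv preprint, 2024.
\bibitem{Pag} V. Pagliari. Halfspaces minimise nonlocal perimeter: a proof via calibrations. \emph{Ann. Mat. Pura Appl.} 199 (2020).
\bibitem{PV} Y. Peres, B. Vir\'ag. Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. \emph{Acta Math.} 194 (2005), 1--35.
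\bibitem{PS} N. Peyerimhoff, E. Samiou. The Cheeger constant of simply connected, solvable Lie groups. \emph{Proc. Amer. Math. Soc.} 132 (2004).
\bibitem{Shi} T. Shirai. Ginibre-type point processes and their asymptotic behavior. \emph{J. Math. Soc. Japan} 67 (2015), 763--787.
\bibitem{ShiTak} T. Shirai, Y. Takahashi. Random point fields associated with certain Fredholm determinants I. \emph{J. Funct. Anal.} 205 (2003), 414--463.
\bibitem{Sos} A. Soshnikov. Determinantal random point fields. \emph{Russian Math. Surveys} 55 (2000), 923--975.
\end{thebibliography}

\end{document}
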